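# The Highest Price of Distributed Encoding: Worst-Case CEO Rate Loss for Sources with Memory at Small Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CEO problem, $M$ agents separately encode copies of a source observed in independent white Gaussian noise of variance $\sigma_W^2$. The rate loss is the sum rate they need beyond that of cooperating agents. We study its supremum, under squared error $D$, over sources with memory and power at most $\sigma_X^2$.

For general sources, with fixed-length codes and vanishing excess-distortion probability, the supremum is exactly $\frac{M}{M-1}L_{\mathcal N}(D)+\frac12\log(2-D/\sigma_X^2)$, where $L_{\mathcal N}$ is the loss of the i.i.d. Gaussian source. This holds when $D$ exceeds the Gaussian minimum mean-square error (MMSE) of all $M$ agents and $D(2-D/\sigma_X^2)$ is at most that of one agent.

For memoryless vector sources of unrestricted dimension under average distortion, we find the supremum up to $o(1)$ when $D\to0$ and $\sigma_W^2/(MD)$ has a limit below one. For fixed $M$, its excess over $L_{\mathcal N}$ is unbounded as $D$ decreases to the Gaussian MMSE. The lower bounds rest on a converse for sources drawn from random superposition codebooks that the agents know. We do not determine the worst scalar memoryless source.

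## I. Introduction and Motivation

Berger, Zhang and Viswanathan [1] introduced the CEO problem to model estimation from separately compressed measurements. Each of $M$ agents sees its own noisy copy of a source and sends a message of limited rate to a common decoder. For a Gaussian source, Gaussian noise and squared error, the problem was posed in [2] and solved in [3], [4].

The *rate loss* is the difference between the least sum rate of separate agents and that of cooperating agents. Eswaran and Gastpar [5], [6] bounded it for non-Gaussian sources in additive white Gaussian noise (AWGN). See also the survey [7] and, for Gaussian sources, [8]. Atalik, Köse and Gastpar [9] obtained a new upper bound, studied its scaling, and asked for the worst-case rate loss. They noted that the available lower bound is largest for the Gaussian source, so it cannot reveal a source with a larger loss. The Gaussian is in fact described as the worst scalar source in [6, Sec. IV-C].

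We answer the question of [9] at small distortion when the source may have memory. The worst sources are easy to compress from all the observations together, yet look Gaussian to separate agents. The simplest is a random codeword plus Gaussian noise of variance $D$. Cooperating agents decode the codeword and send its index. We prove that, for a suitable codebook size, separate agents need the full Gaussian CEO rate.

The difficulty is that the agents know the codebook and may design their encoders jointly around it. The converses for oblivious relays [10], [11] assume that the codebook is unknown to the relays. Wu and Xie [12] let one relay know it, and show by uniform convergence that above capacity this does not help lossless compression of its observation. Here several lossy encoders act together. We simulate them by a quantizer whose description length is much smaller than the number of codewords, in the spirit of sample compression [13]. Such a quantizer cannot be fitted to the codebook.

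### A. Contribution and Outline

Section II recalls the Gaussian loss $L_{\mathcal N}$ and defines the two source classes. Write $D_0$ and $D_1$ for the Gaussian MMSE of $M$ agents and of one agent. The results are in Section III.

- Section III-A gives the converse for layered random sources whose first layer has rate above the capacity of one agent's channel.
- Section III-B determines the worst-case loss over general sources when $D>D_0$ and $D(2-D/\sigma_X^2)\le D_1$ (Theorem 3).
- Section III-C treats memoryless vector sources of unrestricted dimension. When $D\to0$ and $MD\to\infty$, the worst-case loss is $L_{\mathcal N}(D)+0.2676\ldots+o(1)$ nats. Theorem 5 also covers $MD\to\beta>\sigma_W^2$. For fixed $M$ and $D\downarrow D_0$, the coefficient of $\log\frac1{D-D_0}$ is $\frac M2$, against $\frac{M-1}2$ for the Gaussian source (Theorem 6).
- Section III-D compares these results with earlier bounds.

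The upper bounds adapt Zamir's additive-noise argument [14], as does [5]. The main contribution is the matching lower bounds. The sources that approach the suprema depend on $D$ and $M$.

### B. Notation

Logarithms are natural. Rates and distortions are per real dimension. Agent $i$ observes $Y_i=X+W_i\in\mathbb R^k$, where the $W_i\sim\mathcal N(0,\sigma_W^2I)$ are independent of each other and of $X$. In the lemma, the propositions and all proofs we scale so that $\sigma_W^2=1$. Put

$$\kappa(\gamma)=-\frac M2\log\Big(1-\frac\gamma M\Big),\qquad 0\le\gamma<M .$$

*Encoders* are measurable maps $g_i$ with finite ranges. We write $U_i=g_i(Y_i)$, $U=(U_1,\dots,U_M)$, and $P(u|x)=\prod_iP_i(u_i|x)$ for the law of $U$ given $X=x$. The variable

$$K=-\log P(U|X)$$

measures the rate spent on describing noise. The information density is $\imath(X;\hat X)=\log\frac{P(\hat X|X)}{P(\hat X)}$.

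"With high probability" (w.h.p.) refers to $k\to\infty$. A ball of radius $\sqrt{kd}$ in $\mathbb R^k$ has volume at most $(2\pi ed)^{k/2}$.

### C. A Strong Form of Oohama's Inequality

For a Gaussian source of variance $b$, Oohama's inequality [3], [4] says that $\mathsf EK\le k\kappa(\gamma)$ implies $I(X;U)\le\frac k2\log(1+\gamma b)$. We need a version that holds outside an exponentially unlikely event. It is proved in Appendix A.

**Lemma 1.** *Let $M\ge1$ and $b,\epsilon>0$. There is $\eta>0$ such that the following holds for all $k$, all $c\in\mathbb R^k$, all $\gamma\in[0,M)$ and all encoders. If $X\sim\mathcal N(c,bI)$ and $Q$ is the law of $U$, then*

$$\Pr\Big[\tfrac1kK\le \kappa(\gamma)+\eta,\ \ -\tfrac1k\log Q(U)\ge \kappa(\gamma)+\tfrac12\log(1+\gamma b)+\epsilon\Big]\le e^{-\eta k}.$$

## II. The Gaussian Rate Loss and Two Worst-Case Problems

Let

$$D_0=\frac{\sigma_X^2\sigma_W^2}{M\sigma_X^2+\sigma_W^2},\qquad D_1=\frac{\sigma_X^2\sigma_W^2}{\sigma_X^2+\sigma_W^2},\qquad \gamma_D=\sigma_W^2\Big(\frac1D-\frac1{\sigma_X^2}\Big).$$

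From now on $M\ge2$ and $D_0<D<\sigma_X^2$, so that $0<\gamma_D<M$. The CEO sum rate and the rate loss of the i.i.d. Gaussian source are [4], [9]

$$R_{\mathcal N}(D)=\kappa(\gamma_D)+\frac12\log\frac{\sigma_X^2}D,\qquad L_{\mathcal N}(D)=\frac{M-1}M\kappa(\gamma_D).$$

For any source, the loss is $L(D)=R^{\rm CEO}(D)-R^{\rm R}(D)$, where $R^{\rm R}$ is the least rate of one encoder that sees all the observations. We consider two classes.

*General sources* [15] are arbitrary sequences of random vectors $X\in\mathbb R^k$, $k=1,2,\dots$, with $|X|^2\le k(\sigma_X^2+o(1))$ w.h.p. Codes have fixed length and must achieve $|X-\hat X|^2\le k(D+o(1))$ w.h.p. Let $L_{\rm gen}(D)$ be the supremum of the loss over these sources.

*Memoryless vector sources* have i.i.d. letters $X\in\mathbb R^k$ with $\mathsf E|X|^2\le k\sigma_X^2$. Codes act on arbitrarily many letters, and the constraint is on expected distortion. The case $k=1$ is the model of [9]. Let $L_{\rm vec}(D)$ be the supremum of the loss over all $k$ and all such sources.

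Both suprema will be compared with

$$\bar L(D)=\kappa(\gamma_D)+\frac12\log\Big(2-\frac D{\sigma_X^2}\Big).$$

## III. Main Results

### A. Lower Bounds for Layered Sources

Fix $b_0>b_1>\dots>b_\ell>0$ and $0=\gamma_0<\gamma_1<\dots<\gamma_\ell<\gamma_{\ell+1}=M$. Define

$$\rho_j=\frac12\log\frac{1+\gamma_jb_{j-1}}{1+\gamma_jb_j},\qquad m(\gamma)=\frac{b_j}{1+\gamma b_j}\quad\text{for }\gamma_j\le\gamma<\gamma_{j+1}.$$

Build a random tree of depth $\ell$ whose nodes have centers in $\mathbb R^k$. The root has center $0$. Each node at depth $j-1$ has $\lceil e^{k\rho_j}\rceil$ children. The center of a child is that of its parent plus an independent $\mathcal N(0,(b_{j-1}-b_j)I)$ vector.

Given the tree, choose a uniform path $S_0,\dots,S_\ell$ with centers $C_0,\dots,C_\ell$, and draw $X\sim\mathcal N(C_\ell,b_\ell I)$. This is the *layered source*. Averaged over the tree, $X$ given $C_0,\dots,C_j$ has law $\mathcal N(C_j,b_jI)$. A statement holds *for typical trees* if it holds on a set of trees of probability tending to one.

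Cooperating agents can decode the path. Their averaged observation has noise variance $1/M$, and $\rho_j<\frac12\log\frac{1+Mb_{j-1}}{1+Mb_j}$. Successive decoding therefore succeeds w.h.p., by the Gaussian random coding theorem. Let $\hat X$ be the center of the decoded leaf, replaced by $0$ if its squared norm exceeds $2kb_0$. This code has rate $\sum_j\rho_j+o(1)$. Averaged over the tree, and hence for typical trees,

$$\tfrac1k|X|^2\to b_0,\qquad \tfrac1k|X-\hat X|^2\to b_\ell\qquad\text{in }L^1. \tag{1}$$

For separate agents we assume

$$\rho_1>\tfrac12\log(1+b_0). \tag{2}$$

**Proposition 2.** *Assume (2). Fix $0\le j\le\ell$, $0<\gamma<\gamma_{j+1}$ and $d,\epsilon>0$, and let $\mathcal K=\{K\le k\kappa(\gamma)\}$. For typical trees, the following limits hold uniformly over all encoders and all estimates $\hat X$ that are functions of $U$.*

*(i) If $d<b_j/(1+\gamma b_j)$, then $\Pr[\mathcal K,\ |X-\hat X|^2\le kd]\to0$.*

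*(ii) If $j=0$, then $\Pr[\mathcal K,\ |X-\hat X|^2\le kd,\ \imath(X;\hat X)\le\frac k2\log\frac{b_0}d-k\epsilon]\to0$.*

*(iii) If $j=0$ and the sum rate is at most $\kappa(\gamma)+\frac12\log(1+\gamma b_0)$, then (i) holds with $\mathcal K$ omitted.*

*The encoders and the estimate may depend on the tree. The encoders may also depend on common randomness $\Omega$ independent of the path, source and noise, with their ranges fixed. In that case $K$ is computed given $\Omega$, and $\imath$ is not.*

The proof is in Appendix B.

### B. Exact Worst-Case Rate Loss for General Sources

**Theorem 3.** *For $M\ge2$ and $D_0<D<\sigma_X^2$, we have $L_{\rm gen}(D)\le\bar L(D)$. If moreover*

$$D\,(2-D/\sigma_X^2)\le D_1, \tag{3}$$

*then*

$$L_{\rm gen}(D)=\bar L(D)=\frac M{M-1}L_{\mathcal N}(D)+\frac12\log\Big(2-\frac D{\sigma_X^2}\Big).$$

Condition (3) holds whenever $D\le D_1/2$. It allows some $D>D_0$ exactly when $M(M-2)\sigma_X^2>\sigma_W^2$.

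*Proof. Lower bound.* Take $\ell=1$, $b_0=\sigma_X^2$, $\gamma_1=\gamma_D$ and $b_1<D$. At $b_1=D$ we would have

$$e^{2\rho_1}=\frac{b_0}{D(2-D/b_0)}\ge\frac{b_0}{D_1}=1+b_0,$$

so (2) holds for $b_1<D$.

Fix $\gamma<\gamma_D$ and $d$ with $D<d<b_0/(1+\gamma b_0)$, and choose a typical tree for each $k$. By (1), this defines a general source with $R^{\rm R}(D)\le\rho_1$. By Proposition 2(iii),

$$R^{\rm CEO}(D)\ge\kappa(\gamma)+\tfrac12\log(1+\gamma b_0).$$

The difference of these bounds tends to $\bar L(D)$ as $\gamma\uparrow\gamma_D$ and $b_1\uparrow D$.

*Upper bound.* Put $\gamma=\gamma_D$ and $q=M/\gamma-1$. Let $V_i$ be $Y_i$ plus independent $\mathcal N(0,qI)$ noise. The average $\bar V$ is $X$ plus independent noise of variance $1/\gamma$, so the estimate $\gamma D\bar V$ meets the distortion constraint. It suffices to convey $V=(V_1,\dots,V_M)$.

Take cooperative codes of rate $R$ that meet the constraint. W.h.p., $X$ is within squared distance $k(D+o(1))$ of the nearest reconstruction point, and $\bar V$ is within squared distance $k(D+1/\gamma+o(1))$ of that point. The component of $V$ orthogonal to the diagonal is white noise of variance $1+q$ in $(M-1)k$ dimensions. Thus $V$ lies w.h.p. in a set of volume at most $e^{k(Mh+o(1))}$, where

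$$Mh=R+\tfrac12\log(1+\gamma D)+\tfrac M2\log 2\pi e(1+q).$$

Consequently its density satisfies $-\log p(V)\le kMh+o(k)$ w.h.p.

We next bound the conditional densities. For a set $\mathcal S$ of agents, the Gaussian Poincaré inequality gives

$$\mathsf E\,\mathsf{Var}(\log p(V_{\mathcal S})\mid X)\le(1+q)\,\mathsf E|\nabla\log p(V_{\mathcal S})|^2\le k|\mathcal S|.$$

The last step holds because the score is the conditional mean of the noise times $-1/(1+q)$. By symmetry, $-\log p(V_{\mathcal S})=H_{|\mathcal S|}(X)+o(k)$ w.h.p., for some functions $H_j$ with $H_0=0$.

Markov's inequality, applied to $p(V_{j+1}|V_2,\dots,V_j)/p(V_{j+1}|V_1,\dots,V_j)$, shows that w.h.p. $H_j(X)$ is concave in $j$ up to $o(k)$. Hence $H_M-H_{M-s}\le\frac sMH_M+o(k)$. For every $\epsilon>0$, therefore, w.h.p.

$$p(V_{\mathcal S}|V_{\mathcal S^c})\ge e^{-k|\mathcal S|(h+\epsilon)}\quad\text{for all nonempty }\mathcal S. \tag{4}$$

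Finally we use Berger–Tung binning [16], in the Poisson form of [17]. Let $h_0=\frac12\log2\pi eq$. Each agent shares with the decoder an independent unit-rate Poisson process of points $(v,t)\in\mathbb R^k\times\mathbb R_+$. The points carry independent uniform bin indices of rate $h-h_0+3\epsilon$. Agent $i$ selects the point minimizing $t/p(v|Y_i)$ and sends its bin index.

The selected $v$ has law $p(\cdot|Y_i)$ and the minimum is a unit exponential variable. So w.h.p. its height satisfies $t\le e^{-k(h_0-\epsilon)}$. Given the observations and the selected points, the remaining points form independent Poisson processes of intensity at most one.

The decoder looks for a tuple with the received indices that satisfies this height bound and (4). The expected number of such tuples differing from the selected one exactly on $\mathcal S$ is at most

$$e^{k|\mathcal S|[(h+\epsilon)-(h_0-\epsilon)-(h-h_0+3\epsilon)]}=e^{-k|\mathcal S|\epsilon}.$$

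Decoding thus succeeds w.h.p., and the shared randomness can be fixed. Since $1+\gamma D=2-D/\sigma_X^2$, the sum rate is $R+\bar L(D)+3M\epsilon$. ∎

### C. Asymptotic Analysis for Memoryless Vector Sources

For a vector source, let $I(\gamma)$ and $\mathsf{mmse}(\gamma)$ be the mutual information and the MMSE, per dimension, of $X$ in white Gaussian noise of variance $1/\gamma$. Then $I'=\frac12\mathsf{mmse}$ [18], and $\mathsf{mmse}(\gamma)\le(\gamma+\sigma_X^{-2})^{-1}$. For $0<\gamma<M$,

$$R^{\rm CEO}(\mathsf{mmse}(\gamma))\le I(\gamma)+\kappa(\gamma),\qquad R^{\rm R}(D)\ge I(\gamma)-\tfrac12\log(1+\gamma D). \tag{5}$$

The first inequality is the Berger–Tung bound [16] for the descriptions $V_i$ above. The second follows from $I(X;\bar V)\le I(X;\hat X)+I(X;\bar V|\hat X)$ and the maximum-entropy bound, as in [14]. Taking $\gamma=\gamma_D$ gives

$$L_{\rm vec}(D)\le\bar L(D). \tag{6}$$

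Under average distortion the agents can time-share, so a hard source must keep every operating point above the tangent to $R_{\mathcal N}$ at $D$. The next result gives a sufficient condition.

**Proposition 4.** *Let $\mu=-R_{\mathcal N}'(D)$ and $F=R_{\mathcal N}(D)+\mu D$. Suppose that layer parameters satisfy (2), $b_0=\sigma_X^2$, $b_\ell\le D$, and*

$$\inf_{\gamma_1\le\gamma<M}\,[\kappa(\gamma)+\mu\, m(\gamma)]>F. \tag{7}$$

*Then $L_{\rm vec}(D)\ge R_{\mathcal N}(D)-\sum_j\rho_j$.*

*Proof.* Decrease $b_0$ and $b_\ell$ slightly, computing $R_{\mathcal N}$, $\mu$ and $F$ for variance $b_0$. The strict inequalities (2) and (7) persist, and the claimed bound changes arbitrarily little. For a typical tree, (1) now gives $\mathsf E|X|^2\le k\sigma_X^2$ and $R^{\rm R}(D)\le\sum_j\rho_j+o(1)$.

It remains to show that every distributed code on $n$ letters, with sum rate $R$ and distortion $D'$, has $R+\mu D'\ge F-o(1)$ as $k\to\infty$, uniformly in $n$. We may assume $R+\mu D'\le F$.

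Following Wagner and Anantharam [19],

$$nkR\ge I(X^n;U)+\sum_iH(U_i|X^n)\ge\sum_{t=1}^n\Big[I(X_t;\hat X_t)+\sum_iI(Y_{it};U_i|X^n)\Big].$$

Choose a suitable $t$, drop that index, and let $\Omega_0$ denote the other source letters. Then

$$k(R+\mu D')\ge I(X;\hat X)+\sum_iI(Y_i;U_i|X,\Omega_0)+\mu\,\mathsf E|X-\hat X|^2 .$$

Given $\Omega_0$, the $U_i$ are produced from the $Y_i$ by independent channels. Put $J_i=I(Y_i;U_i|\Omega_0)$. It is at most $I(X;Y_i)+kF=O(k)$.

The strong functional representation lemma [17] writes $U_i$ as a function of $(Y_i,\Omega_0,Z_i)$, with $Z_i$ independent of $(Y_i,\Omega_0)$ and

$$H(U_i|\Omega_0,Z_i)\le J_i+\log(J_i+1)+4 .$$

Take the $Z_i$ independent of each other and of the path, source and noise. This preserves the joint law. Subtracting $I(X;U_i|\Omega_0,Z_i)\ge I(X;U_i|\Omega_0)$ gives

$$H(U_i|X,\Omega_0,Z_i)\le I(Y_i;U_i|X,\Omega_0)+O(\log k).$$

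With $\Omega=(\Omega_0,Z_1,\dots,Z_M)$ we are in the setting of Proposition 2, and

$$k(R+\mu D')\ge\mathsf E\,\Xi-O(\log k),\qquad \Xi=\imath(X;\hat X)+K+\mu|X-\hat X|^2 .$$

Since $\Pr[\imath<-t]\le e^{-t}$, it suffices to show that $\Xi\ge k(F-3\epsilon)$ w.h.p., for every $\epsilon>0$. For the same reason, only the range $K\le kF$, $\mu|X-\hat X|^2\le kF$ needs attention.

In that range, round $\kappa^{-1}(K/k)$ and $|X-\hat X|^2/k$ up to positive values $\gamma$ and $d$ on fixed finite grids. Choose the grids so that $\kappa(\gamma)+\mu d$ increases by at most $\epsilon$. There are two cases.

- If $\gamma\ge\gamma_1$, Proposition 2(i) gives $d\ge m(\gamma)$ w.h.p., and (7) gives the claim.
- If $\gamma<\gamma_1$, parts (i) and (ii) give, w.h.p., $\gamma\ge1/d-1/b_0$ and $\Xi/k\ge\kappa(\gamma)+\frac12\log(b_0/d)+\mu d-2\epsilon$. For $d\le b_0$ this is at least $R_{\mathcal N}(d)+\mu d-2\epsilon\ge F-2\epsilon$, by convexity of $R_{\mathcal N}$. For $d>b_0$ it is at least $\mu b_0-2\epsilon\ge F-2\epsilon$, because $\mu\ge1/(2D)$. ∎

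#### 1) Small $D$, large $M$

For $0\le\theta<1$ and $0<x<1/\theta$, with $1/0=\infty$, let

$$\phi_\theta(x)=1-\int_1^x\frac{1-\theta}{1-\theta t}\,dt .$$

On $[1,1/\theta)$, the function $\phi_\theta(x)-1/(1+x)$ decreases strictly from $\frac12$ to $-\infty$. Let $x_\theta$ be its zero, and put

$$c(\theta)=\frac12\log(1+x_\theta)-\frac12\int_1^{x_\theta}\phi_\theta(x)\,dx .$$

Since $\phi_\theta(x)\le1/x$ for $x\ge1$, we have $c(\theta)>0$.

**Theorem 5.** *Fix $\sigma_X^2$ and $\sigma_W^2$. Let $D\to0$ and $M\to\infty$ with $\sigma_W^2/(MD)\to\theta\in[0,1)$. Then*

$$L_{\rm vec}(D)=L_{\mathcal N}(D)+\frac12\log\frac1{1-\theta}+c(\theta)+o(1).$$

*For $\theta=0$, the root $x_0$ is the golden ratio $\varphi$, and $c(0)=\log\varphi+1-\frac34\varphi=0.2676\ldots$ nats.*

This covers the scalings $D=\beta M^{-\alpha}$ of [9] with $0<\alpha<1$, or with $\alpha=1$ and $\beta>\sigma_W^2$.

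*Proof.* We have $\gamma_DD\to1$, $\gamma_D/M\to\theta$ and $\kappa(\gamma_D)-L_{\mathcal N}(D)\to\frac12\log\frac1{1-\theta}$. So we must show that $L_{\rm vec}(D)-\kappa(\gamma_D)\to c(\theta)$.

Put $\xi=\gamma_D\kappa'(\gamma_D)\ge\gamma_D/2$. Then $\xi\to\infty$, and locally uniformly on $(0,1/\theta)$,

$$\frac{\kappa(x\gamma_D)-\kappa(\gamma_D)}{\xi}\to1-\phi_\theta(x). \tag{8}$$

*Upper bound.* Take any sequence of sources. As $c(\theta)>0$, we may assume $L(D)\ge\kappa(\gamma_D)$. By (5),

$$R^{\rm CEO}(D)\ge\kappa(\gamma_D)+I(\gamma_D)-\tfrac12\log2 .$$

Let $-\mu\le0$ be the slope of a supporting line of the convex function $R^{\rm CEO}$ at $D$. The achievable points in (5) lie above this line. Also $I(x\gamma_D)-I(\gamma_D)\le\frac12\log\max\{x,1\}$. Thus, for each fixed $x\in(0,1/\theta)$,

$$\kappa(x\gamma_D)-\kappa(\gamma_D)+\mu\,[\mathsf{mmse}(x\gamma_D)-D]\ge-O(1). \tag{9}$$

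Divide by $\xi$ and use $\mathsf{mmse}(\gamma)\le1/\gamma$. Any $x>1$ shows that $\mu D/\xi$ is bounded. Each of its limit points $\lambda$ satisfies

$$1-\phi_\theta(x)+\lambda(1/x-1)\ge0\qquad(0<x<1/\theta).$$

Equality holds at $x=1$, so the derivative vanishes there and $\lambda=1$.

Now (9) yields $\liminf\mathsf{mmse}(x\gamma_D)/D\ge\phi_\theta(x)$. By Fatou's lemma,

$$I(x_\theta\gamma_D)-I(\gamma_D)\ge\frac12\int_1^{x_\theta}\phi_\theta-o(1).$$

Use the first part of (5) at $\gamma_D$ and the second at $x_\theta\gamma_D$. This gives $L(D)\le\kappa(\gamma_D)+c(\theta)+o(1)$.

*Lower bound.* We choose layers for which $m(x\gamma_D)/D$ lies just above $\phi_\theta(x)$. Let $w(x)=1/\phi_\theta(x)-x$. Since $\phi_\theta'\le-1$ for $x\ge1$, the function $w$ increases strictly as long as $\phi_\theta>0$. Also $w(1)=0$ and $w(x_\theta)=1$.

Let $z_j=1+j(x_\theta-1)/\ell$, with $\ell$ so large that $z_{\ell+1}<1/\theta$. Take $b_0=\sigma_X^2$ and

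$$b_j=D/w(z_j),\qquad\gamma_j=z_{j+1}\gamma_D\qquad(1\le j\le\ell).$$

For small $D$ these are valid parameters with $b_\ell=D$. Condition (2) holds because $\rho_1\to\infty$.

On compact subsets of $[1,1/\theta)$, the function $m(x\gamma_D)/D$ converges uniformly to a limit $\tilde m(x)$. This limit is $1/x$ for $x<z_2$. For $x\ge z_2$ it is $1/(x+w(z_j))$, where $j\le\ell$ is the largest index with $z_{j+1}\le x$.

Fix $\bar x\in(z_{\ell+1},1/\theta)$ with $\phi_\theta(\bar x)<0$. Since $w$ increases strictly and $z_{j+1}>z_j$, the difference $\tilde m-\phi_\theta$ has a positive lower bound on $[z_2,\bar x]$.

For the slope $\mu$ of Proposition 4 we have $\mu D/\xi\to1$, and $\log(\sigma_X^2/D)=o(\xi)$. By (8),

$$\frac{\kappa(x\gamma_D)+\mu\, m(x\gamma_D)-F}{\xi}\to\tilde m(x)-\phi_\theta(x)$$

uniformly on $[z_2,\bar x]$. Larger $x$ are covered by $(\kappa(\bar x\gamma_D)-F)/\xi\to-\phi_\theta(\bar x)>0$. So (7) holds for small $D$.

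Telescoping gives

$$\sum_j\rho_j=\frac12\int_0^{\gamma_\ell}m-\frac12\log(1+\gamma_\ell D),$$

and $\int_0^{\gamma_D}m=\log(\sigma_X^2/D)$. Proposition 4 therefore yields

$$\liminf\,[L_{\rm vec}(D)-\kappa(\gamma_D)]\ge\frac12\log(1+z_{\ell+1})-\frac12\int_1^{z_{\ell+1}}\tilde m .$$

As $\ell\to\infty$, the right side tends to $c(\theta)$ by bounded convergence. The value of $c(0)$ follows from $\phi_0(x)=2-x$. ∎

#### 2) Fixed $M$, $D$ near $D_0$

**Theorem 6.** *For $M\ge2$ and $D_0<D<\sigma_X^2$,*

$$\kappa(\gamma_D)+\frac12\log\min\Big\{1+\frac{D_0}D-\frac{D_0}{\sigma_X^2},\ \frac{D_1}D\Big\}\le L_{\rm vec}(D)\le\bar L(D).$$

*In particular, for fixed $M$ and $D\downarrow D_0$,*

$$L_{\rm vec}(D)=\frac M2\log\frac1{D-D_0}+O(1),$$

*so $L_{\rm vec}(D)-L_{\mathcal N}(D)\to\infty$. If $M(M-2)\sigma_X^2\ge\sigma_W^2$, then $L_{\rm vec}(D)=\bar L(D)+o(1)$ in this limit.*

*Proof.* The upper bound is (6). For the lower bound, apply Proposition 4 with $\ell=1$ and $\gamma_1\uparrow M$. Condition (7) holds because $\kappa(\gamma_1)\to\infty$, and $e^{2\rho_1}\to(1+Mb_0)/(1+Mb_1)$. Since $M\ge2$, we can choose $b_1\in(0,D]$ so that (2) holds and this limit is arbitrarily close to

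$$\max\Big\{\frac{1+Mb_0}{1+MD},\ 1+b_0\Big\}.$$

Substituting $D_0=b_0/(1+Mb_0)$ and $D_1=b_0/(1+b_0)$ gives the stated bound.

The gap between the bounds vanishes as $D\downarrow D_0$ if $2-D_0/b_0\le D_1/D_0$. This is equivalent to $M(M-2)b_0\ge1$. ∎

### D. Comparison and Numerical Results

The earlier source-independent bound for scalar memoryless sources, quoted in [9, Sec. III-D], can be written as

$$L(D)\le\kappa(\gamma_D)+\frac12\log\Big(2-\frac D{\sigma_X^2}+\frac{2\gamma_D\sqrt D}{\sigma_W}\Big). \tag{10}$$

Deleting the last term inside the logarithm gives $\bar L(D)$. By Theorem 3, no further improvement is possible for general sources under (3).

For $\sigma_X^2=\sigma_W^2=1$ and $M=10$, that theorem is exact for $1/11<D\le1-1/\sqrt2$. Two values, in nats, are as follows.

| $D$ | Gaussian loss | Exact $L_{\rm gen}$ | Bound (10) |
|---|---|---|---|
| 0.2 | 2.30 | 2.85 | 3.40 |
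| 0.1 | 10.36 | 11.83 | 12.53 |

Near $D_0$, the upper bound in [9] has coefficient $M/2$, while the Gaussian loss has coefficient $(M-1)/2$. Theorem 6 shows that $M/2$ is the correct worst-case coefficient once vector letters are allowed.

## IV. Conclusion and Outlook

We determined the worst-case rate loss exactly for general sources under (3), and asymptotically for memoryless vector sources in two small-distortion regimes. In each case the worst sources force separate agents to pay essentially the Gaussian CEO rate, while cooperating agents only send the index of a codeword.

The argument needs (2), which is stronger than requiring that a single agent be unable to decode the first layer. Replacing it by that weaker condition would extend Theorem 3 to all $D_0<D<D_1$, including $M=2$. Our lower bounds also need growing dimension, so they say nothing about the worst scalar memoryless source.

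## Appendix A: Proof of Lemma 1

We combine a change of measure, as in [20], with an estimation-theoretic proof of Oohama's inequality related to [21].

Take $c=0$, write $\kappa=\kappa(\gamma)$, and let $\alpha=\sqrt\eta\le1$. Let $\mathcal B$ be the set of $u$ satisfying the second condition in the lemma, and put

$$\psi=\mathbf 1_{\mathcal B}(U)\,e^{-\alpha(K-k\kappa-k\eta)^+},\qquad z=\mathsf E\psi .$$

If the lemma fails, then $z>e^{-\eta k}$. Let $\nu$ be the law of $(X,W_1,\dots,W_M)$ tilted by $\psi/z\le e^{\eta k}$. From here on, expectations and entropies refer to $\nu$, and constants depend only on $M$ and $b$.

Talagrand's inequality [22] couples a law of relative entropy $t$ from the standard Gaussian to that Gaussian, with mean squared distance at most $2t$. Here $t\le\eta k$. So the tilt changes the mean squared norm of any fixed linear combination of $X,W_1,\dots,W_M$ by $O(\alpha k)$.

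Also $\mathsf Ee^{\alpha(K-k\kappa-k\eta)^+}\le e^{\eta k}$. By Jensen's inequality, $\mathsf EK\le k\kappa+O(\alpha k)$.

The tilt does not change the law of $W=(W_1,\dots,W_M)$ given $(X,U)$. Under that law the $W_i$ are independent, with joint density $(2\pi)^{-Mk/2}e^{-|w|^2/2+K}$ on a product set. Hence

$$h(W|X,U)\ge\tfrac{Mk}2\log2\pi e-k\kappa-O(\alpha k).$$

The maximum-entropy bound and $Me^{-2\kappa/M}=M-\gamma$ give

$$\sum_i\mathsf E\,{\rm tr}\,\mathsf{Cov}(W_i|X,U)\ge k(M-\gamma)-O(\alpha k).$$

Let $G=\nabla_x\log P(U|X)=\mathsf E[\sum_iW_i|X,U]$. By conditional independence,

$$\mathsf E|G-X/b|^2=\mathsf E\Big|\sum_iW_i-X/b\Big|^2-\sum_i\mathsf E\,{\rm tr}\,\mathsf{Cov}(W_i|X,U)\le k\Big(\frac1b+\gamma\Big)+O(\alpha k).$$

The density of $X$ given $U=u$ is $p_0(x)e^{-K}\psi/(z\,\nu(u))$, where $p_0$ is the $\mathcal N(0,bI)$ density. It is positive and locally Lipschitz. Its score differs from $G-x/b$ by a vector of norm at most $\alpha|G|$. Its mean Fisher information is therefore at most $k(1/b+\gamma)+O(\alpha k)$.

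Stam's inequality [23] states that $h\ge\frac k2\log(2\pi ek/J)$ for a density with Fisher information $J$. With Jensen's inequality it yields

$$h(X|U)\ge\frac k2\log\frac{2\pi eb}{1+\gamma b}-O(\alpha k).$$

On the other hand, $\mathsf E\log(\psi/z)\ge0$, $\nu(u)\le e^{\eta k}Q(u)$, and $U\in\mathcal B$. The formula for the density then gives

$$h(X|U)\le\mathsf E[-\log p_0(X)+K+\log\nu(U)]\le\frac k2\log\frac{2\pi eb}{1+\gamma b}-k\epsilon+O(\alpha k).$$

The two bounds conflict for small $\eta$. ∎

## Appendix B: Proof of Proposition 2

Write $\iota=\frac12\log(1+\gamma b_j)$, $I_1=\frac12\log(1+b_0)$ and $Q_c=\mathcal N(c,b_jI)$. If $j<\ell$, then $\gamma<\gamma_{j+1}$ implies

$$\Delta=\rho_{j+1}-\frac12\log\frac{1+\gamma b_j}{1+\gamma b_{j+1}}>0,$$

and we may assume $\epsilon<\Delta$.

For part (iii), redefine $\mathcal K=\{K\le k(\kappa(\gamma)+\iota+1)\}$. There are at most $e^{k(\kappa(\gamma)+\iota)}$ message tuples, so the complement of this event has probability at most $e^{-k}$.

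Call a quantity *negligible* if it is at most $e^{-\eta k}$ for some $\eta>0$ and all large $k$, uniformly over encoders and decoders. Steps 1–4 show that, for typical trees and deterministic encoders, the following are negligible:

- **(A)** $\Pr[\mathcal K,\ \hat S(S_j,U)=S_{j+1}]$, for $j<\ell$ and any guess $\hat S$;
- **(B)** $\Pr[\mathcal K,\ X\in A(S_j,U)]$, for any sets with $\Pr[X\in A(s,u)|S_j=s]\le e^{-k(\iota+\epsilon)}$ for all $s,u$.

Step 5 deduces the proposition.

**Step 1: Simulation by a quantizer with a short description.** By (2), choose $\delta\in(0,1)$ with $\rho_1>I_1+6\delta$. Let $[y]$ be a nearest point of $k^{-1}\mathbb Z^k$ to $y$.

A *marked point* is a pair $(y,r)$ with $|y|^2\le k(1+b_0+\delta)$ and $r$ an integer in $[k(1-\delta)/2,k]$. It *hits* $x$ if $r=\lfloor|[y]-x|^2/2\rfloor$. Since $|y-[y]|\le1/(2\sqrt k)$, a hit implies

$$r-1\le|y-x|^2/2\le r+2\qquad(k\ge2).$$

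Let $\Lambda$ be the measure $(2\pi)^{-k/2}e^{-r-2}\,dy$ on marked points. Its total mass is at most $e^{k(I_1+\delta)}$.

For agent $i$, the *label* of $(y,r)$ is $g_i(y)$. Let $\tilde P_i(v|x)$ be the $\Lambda$-mass of the points with label $v$ that hit $x$. Let $E_i$ be the event that some marked point $(Y_i,r)$ hits $X$. Then

$$e^{-3}\Pr[U_i=v,E_i\mid X=x]\le\tilde P_i(v|x)\le P_i(v|x).$$

The event $E_i$ does not involve the encoders. By Gaussian tail bounds and Markov's inequality, $\Pr[E_i^c]$ is negligible for typical trees.

If $\tilde P_i(v|x)<e^{-4}P_i(v|x)$, then $E_i^c$ has probability above $1/2$ given $X=x$ and $U_i=v$. So outside an event of negligible probability,

$$\tilde P_i(U_i|X)\ge e^{-4}P_i(U_i|X)\quad\text{for all }i .$$

When this holds, say that $(X,U)$ has *type* $a=(a_1,\dots,a_M)$, where $a_i=\lfloor-\log\tilde P_i(U_i|X)\rfloor$. Then $|a|=\sum_ia_i\le K+4M$. Only polynomially many types occur on $\mathcal K$, so it suffices to treat each one, with uniform bounds.

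Fix $a$. Independently for each $i$, draw a Poisson process of intensity $e^{a_i}\Lambda$. Keep each label independently with probability $\frac12e^{-a_i}$, and delete the points whose labels are not kept. Set $f_i(x)=v$ if exactly two remaining points hit $x$ and both have label $v$. Otherwise leave $f_i(x)$ undefined. Let $f=(f_1,\dots,f_M)$, defined where all its components are.

With $\lambda=e^{a_i}\tilde P_i(v|x)$,

$$\Pr[f_i(x)=v]=\tfrac14\tilde P_i(v|x)\,\lambda e^{-\lambda}\,\Pi .$$

Here $\Pi$ is the probability that no remaining point with another label hits $x$. The expected number of such points is at most $1/2$, so $\Pi\ge1/2$. Since $\lambda e^{-\lambda}\ge1/4$ on $[e^{-1},1]$, we obtain

$$\Pr[f(x)=u]\ge e^{-8M}P(u|x)\quad\text{if }(x,u)\text{ has type }a, \tag{11}$$

$$\Pr[f(x)=u]\le P(u|x)\min\{1,e^{|a|}P(u|x)\}\quad\text{for all }(x,u). \tag{12}$$

The expected number of remaining points for each agent is at most $e^{k(I_1+\delta)}$. Except with probability $Me^{-\delta k}$, no agent has more than $e^{k(I_1+2\delta)}$.

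The collection of *cells* $f^{-1}(u)$ is determined by the pairs $([y],r)$ and by which points share a label. This takes $O(k\log k)$ nats per point. Outside the exceptional event, the collection therefore belongs to a family $\mathcal F$ with

$$\log|\mathcal F|\le e^{k(I_1+3\delta)} .$$

This family does not depend on the encoders, the type or the tree.

**Step 2: Removing the dependence on the tree.** Put $T=e^{k(\iota+\epsilon/2)}$. Given $C_j=c$, call a cell $B$ *large* if $Q_c(B)\ge1/T$, and *small* otherwise. For a collection of cells and a tree, define two quantities:

- $\Psi_1$ is the probability that $X$ lies in a small cell.
- $\Psi_2$ is the largest probability that $X$ lies in a large cell and $S_{j+1}$ is guessed correctly from $S_j$ and that cell. Set $\Psi_2=0$ if $j=\ell$.

Let $\bar\Psi_1,\bar\Psi_2$ be their averages over the tree, with the cells fixed.

The subtrees at the $n_1=\lceil e^{k\rho_1}\rceil$ children of the root are independent. Changing one alters $\Psi_1$ or $\Psi_2$ by at most $1/n_1$. By McDiarmid's inequality [24], either exceeds its mean by $t$ with probability at most $e^{-2n_1t^2}$. Take $t=e^{-\delta k}$ and a union bound over $\mathcal F$. For typical trees,

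$$\Psi_1\le\bar\Psi_1+e^{-\delta k},\qquad\Psi_2\le\bar\Psi_2+e^{-\delta k}\qquad\text{throughout }\mathcal F .$$

Fix such a tree and any encoders. By (11), type $a$ contributes at most $e^{8M}\mathsf E_f[\Psi_1+\Psi_2]$ to (A). There are at most $T$ large cells for each node, so it contributes at most $e^{8M}(\mathsf E_f\Psi_1+e^{-k\epsilon/2})$ to (B).

It remains to show that $\mathsf E_f\bar\Psi_1$ and $\bar\Psi_2$ are negligible. In these quantities the encoders are fixed and the tree is drawn afresh.

**Step 3: Small cells.** Condition on $C_j=c$, so that $X\sim Q_c$, and let $Q$ be the resulting law of $U$.

Suppose first that $|a|\le k\kappa(\gamma)+4M$. Define $\gamma'$ by $k\kappa(\gamma')=|a|$. Then $\iota'=\frac12\log(1+\gamma'b_j)\le\iota+o(1)$. Let

$$\mathcal B=\{u:\ Q(u)\le e^{-|a|-k(\iota'+\epsilon/4)}\}.$$

By (12) and Lemma 1, splitting at $K=|a|+\eta k$,

$$\Pr[f(X)\in\mathcal B]\le\mathsf E\big[\mathbf 1_{\mathcal B}(U)\min\{1,e^{|a|-K}\}\big]\le2e^{-\eta k}.$$

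At most $e^{|a|+k(\iota'+\epsilon/4)}$ tuples lie outside $\mathcal B$. Each has all its labels kept with probability at most $e^{-|a|}$. Their small cells thus have expected total mass at most $e^{k(\iota'+\epsilon/4)}/T$, which is negligible.

Larger $|a|$ occurs only in part (iii). There the expected number of kept tuples is at most $e^{k\iota}$, so the small cells have expected mass at most $e^{-k\epsilon/2}$.

**Step 4: Large cells.** Let $j<\ell$. Condition on $S_j$ and $C_j=c$. Split the large cells into at most $2T$ *pieces*, each of $Q_c$-measure at most $1/T$. This can only help the guesser.

Put $q_l=(1+\gamma b_l)^{-k/2}$. Call a path *good for a piece* $B$ if

$$\mathcal N(C_l,b_lI)(B)\le q_l\qquad\text{for all } j<l\le\ell .$$

Apply Lemma 1 with one agent, source $C_l/\sqrt{b_l}$, observation $X/\sqrt{b_l}$, and the encoder that reports the piece containing $X$, if any. Use $\gamma b_l/(1+\gamma b_l)$ in place of $\gamma$, and $\epsilon/2$ in place of $\epsilon$. The two thresholds in the lemma become $\frac12\log(1+\gamma b_l)+\eta$ and $\iota+\epsilon/2$. Hence, averaged over the tree, the probability that $X$ lies in a piece for which its path is not good is negligible.

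For a child $s'$ of $S_j$, let $\pi_{s'}(B)$ be the probability, given the tree and $S_j$, that the path passes through $s'$, is good for $B$, and produces $X\in B$. Then $\sum_{s'}\pi_{s'}(B)^2$ is the probability that two independent draws do this through the same child.

Split according to the depth $l>j$ of their last common node. They agree through depth $l$ with probability at most $e^{-k(\rho_{j+1}+\dots+\rho_l)}$. Averaged over the tree and given the first draw, the second has law $\mathcal N(C_l,b_lI)$. If the first path is good, the second draw falls in $B$ with probability at most $q_l$. Therefore

$$\mathsf E\sum_{s'}\pi_{s'}(B)^2\le Q_c(B)\sum_{l>j}e^{-k(\rho_{j+1}+\dots+\rho_l)}q_l\le\frac\ell T\,e^{-k(\iota+\Delta)} .$$

The last step uses $\rho_l\ge\frac12\log\frac{1+\gamma b_{l-1}}{1+\gamma b_l}$ for $l>j$, with margin $\Delta$ at $l=j+1$. Summing over pieces,

$$\sum_B\mathsf E\max_{s'}\pi_{s'}(B)\le2T\sqrt{\ell e^{-k(\iota+\Delta)}/T}=2\sqrt\ell\,e^{-k(\Delta-\epsilon/2)/2}.$$

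Thus $\bar\Psi_2$ is negligible, and (A) and (B) are proved.

**Step 5: Distortion and information.** Define

$$\imath_j=\log\frac{P(\hat X|X)}{P(\hat X|S_j)},$$

with both laws averaged over $\Omega$. Note that $\imath_0=\imath(X;\hat X)$.

For fixed $s$ and $\hat x$, Markov's inequality shows that the set of $x$ with $\imath_j>k(\iota+\epsilon)$ has probability at most $e^{-k(\iota+\epsilon)}$ given $S_j=s$. Applying (B) for each value of $\Omega$ gives

$$\Pr[\mathcal K,\ \imath_j>k(\iota+\epsilon)]\to0. \tag{13}$$

Put $\iota_d=\frac12\log(b_j/d)-\epsilon$. We claim that

$$\Pr[\mathcal K,\ |X-\hat X|^2\le kd,\ \imath_j\le k\iota_d]\to0. \tag{14}$$

For $j=0$ this is part (ii). Together with (13) it gives parts (i) and (iii), on choosing $\epsilon$ so small that $\iota_d>\iota+\epsilon$.

To prove (14), take $0<\zeta<\min\{1,\epsilon/2\}$, also smaller than the exponent in (A) if $j<\ell$. Let

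$$\tau=e^{-k(\iota_d+\zeta)},\qquad \mathcal G_c=\{x:(1-\zeta)kb_j\le|x-c|^2\le2kb_j\}.$$

For typical trees, $X\in\mathcal G_{C_j}$ w.h.p. By the volume bound, every ball $A$ of radius $\sqrt{kd}+k^{-1/2}$ satisfies, for large $k$,

$$Q_c(A\cap\mathcal G_c)\le O(1)\,(d/b_j)^{k/2}e^{\zeta k/2}\le\tau. \tag{15}$$

Given $S_j$, further conditioning on $\hat X$ multiplies the law of the path and $X$ by $e^{\imath_j}$. If $j=\ell$, the law of $X$ given $S_j$ is $Q_{C_j}$. The probability in (14) is then at most $e^{k\iota_d}\tau+o(1)\to0$.

Now let $j<\ell$. For a node $s$ at depth $j$ with center $c$, consider

$$\Sigma(s,A)=\sum_{s'}\min\big\{1,\ \tau^{-1}\Pr[S_{j+1}=s',\,X\in A\cap\mathcal G_c\mid S_j=s]\big\}.$$

Given $c$, this is a sum of independent $[0,1]$-valued functions of the tree. By (15) its mean is at most one. Chernoff's bound shows that it exceeds $k^2$ with probability at most $e^{2-k^2}$.

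Every ball of radius $\sqrt{kd}$ that meets $\mathcal G_c$ lies in one of $e^{O(k\log k)}$ balls of radius $\sqrt{kd}+k^{-1/2}$ centered on $c+k^{-1}\mathbb Z^k$. There are $e^{O(k)}$ nodes. So for typical trees, $\Sigma(s,A)\le k^2$ for all $s$ and all balls $A$ of radius $\sqrt{kd}$.

Given $(S_j,\hat X)$, list the children whose posterior probability exceeds $e^{-\zeta k}$. The list has at most $e^{\zeta k}$ entries. By (A), applied for each value of $\Omega$, the probability that $\mathcal K$ occurs and $S_{j+1}$ is listed tends to zero.

Let $A$ be the ball of radius $\sqrt{kd}$ around $\hat X$. For an unlisted child $s'$, the posterior probability of

$$\{S_{j+1}=s',\ X\in A\cap\mathcal G_c,\ \imath_j\le k\iota_d\}$$

is at most $e^{-\zeta k}$. It is also at most $e^{k\iota_d}\Pr[S_{j+1}=s',X\in A\cap\mathcal G_c\mid S_j=s]$. The sum over unlisted children is therefore at most $e^{-\zeta k}\Sigma(s,A)\le k^2e^{-\zeta k}$. This proves (14). ∎
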